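\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\grid}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\VV}{\mathcal V}
\newcommand{\hg}{\hat\gamma}
\newcommand{\tg}{\tilde\gamma}
\newcommand{\ud}{\,\mathrm d}

\title{\bfseries Adaptive tail index estimation: minimal grids and lower bounds
on the number of thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number $k$ of order statistics in the Hill estimator is commonly chosen after
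inspecting a small grid of candidates. Lederer, Sabourin and Taheri showed that a grid
of size of order $\log n$ is enough for nearly optimal adaptation. This paper determines
how much further the number of candidates can be reduced. We consider independent
heavy-tailed data and arbitrary rules that see the sample through $M$ values of $k$, each
revealing the Hill estimate, the threshold and a fixed number of log-moments. Guarantees
are in probability and uniform over the class of distributions. Under regular variation
alone, and for $\log\log n\le M\le(\log n)/10$, the best rule on a fixed grid loses a
factor of order $\{n^{1/(M+1)}\log M\}^{1/2}$ against an oracle bias-variance bound.
Under a von Mises condition with unknown $\rho<0$ and for fixed $M$, we characterize the
attainable polynomial rates. The smallest worst-case loss against the minimax rate is
$n^{1/(2a_M^2)+o(1)}$, where $a_0=1$ and $a_{m+1}=a_m+1/a_m$, and an explicit grid attains
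it. Finally, the optimal adaptive rate $(\log\log n/n)^{|\rho|/(1+2|\rho|)}$, locally
uniformly in $\rho<0$, requires a fixed grid to have size of order $\log n$. If the
candidates may be chosen sequentially, then $(1+o(1))\log n/\log\log\log n$ of them are
necessary and sufficient, and two rounds are enough.
\end{abstract}

\section{Introduction}

Inference in extreme value theory rests on the few largest points of a sample. Let
$X_1,\dots,X_n$ be independent positive observations with distribution function $F$ and
order statistics $X_{(1)}\ge\dots\ge X_{(n)}$. We denote by $\FF$ the class of all such
$F$ with a regularly varying survival function $\bar F=1-F$, so that for some tail index
$\gamma>0$ and all $x>0$,
\begin{equation}\label{eq:rv}
\bar F(tx)/\bar F(t)\to x^{-1/\gamma}\qquad\text{as }t\to\infty .
\end{equation}
The standard estimator of $\gamma$ is that of \citet{Hill},
\[
\hg(k)=\frac1k\sum_{i=1}^k\log\bigl(X_{(i)}/X_{(k+1)}\bigr).
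\]
Its accuracy hinges on the choice of $k$; see \citet{BD} for a recent review of threshold
selection.

What can be achieved with access to the whole sample is well understood. Under a second
order condition with known parameter $\rho<0$, the minimax rate is
$n^{-|\rho|/(1+2|\rho|)}$ \citep{HW84,Drees,Novak}. If the bias is asymptotically a
non-zero multiple of a power, $k$ can be chosen from the data with no loss for each fixed
$F$ \citep{HW85,DK}. If the bias is only bounded by an unknown power, the optimal rate is
$(\log\log n/n)^{|\rho|/(1+2|\rho|)}$ \citep{CK,BT}. The rule of \citet{BT} scans a full
range of values of $k$, and that of \citet{CK} uses of order $\log n$ thresholds.
\citet{LST} made the set of candidates part of the analysis. Their Extreme Adaptive
Validation (EAV) rule works on an arbitrary grid $\grid$, has guarantees under
\eqref{eq:rv} alone, and is nearly minimax on a geometric grid with
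$|\grid|\asymp\log n$. They point to more expensive estimators as a reason for keeping
the grid small.

The goal of this work is to find out how small it can be. One might hope that a better
rule could cope with a much sparser grid, that bias correction could fill the gaps, or
that bisection could locate a good $k$ in about $\log\log n$ steps. Indeed, under its
stronger assumptions, the plug-in rule of \citet{HW85} needs only a bounded number of
Hill estimates. The lower bounds cited above concern unrestricted estimators and do not
address these questions. The closest work we know of is that of \citet{BHR} on Gaussian
inverse problems. They prove lower bounds for rules that see an initial segment of a
path of estimators, possibly with a residual norm. Our rules may inspect any part of the
path, and only the number $M$ of inspections is limited.

Our contributions are the following. All guarantees are in probability and uniform over
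the class of distributions considered.
\begin{enumerate}[(i)]
\item On $\FF$, for $\log\log n\le M\le(\log n)/10$, the best rule on a fixed grid of size
$M$ exceeds an oracle bias-variance bound by a factor of order
$\{n^{1/(M+1)}\log M\}^{1/2}$ (Theorem~\ref{thm:grid}). The cost of the mesh and the cost
of the union bound, both present in the analysis of \citet{LST}, are thus unavoidable in
an oracle inequality, and they multiply.
\item Under a von Mises condition and for fixed $M$, a family of polynomial rates indexed
by $\rho$ is attainable if and only if $M$ points can meet all members of an explicit
family of intervals (Theorem~\ref{thm:rates}). This yields the exact exponent of the loss
and an optimal grid (Corollary~\ref{cor:aM}). For $M=1,2,3$ the loss is $n^{1/8}$,
$n^{2/25}$, $n^{50/841}$, up to factors $n^{o(1)}$.
\item The optimal adaptive rate, locally uniformly in $\rho<0$, needs of order $\log n$
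candidates if they are fixed in advance. It needs exactly
$(1+o(1))\log n/\log\log\log n$ if they are chosen sequentially
(Theorem~\ref{thm:optimal}).
\end{enumerate}
The upper bounds use Hill estimates only. The lower bounds also allow the rule to see the
thresholds and any fixed number of log-moments, and to combine them in any way. They all
come from one construction (Proposition~\ref{prop:hide}). It starts from the Pareto change
point alternatives of \citet{HW84}, \citet{CK} and \citet{BT}, and moves the change point
across a whole gap between two candidates without the rule noticing.

Section~\ref{sec:frame} sets up the framework and proves the upper bounds.
Section~\ref{sec:lower} presents the construction and the lower bounds under regular
variation alone. Section~\ref{sec:second} treats von Mises classes. The longer proofs are
given in the Appendix.

\section{Adaptive validation under a budget}\label{sec:frame}

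\subsection{Framework}

Fix an integer $p\ge1$. For $1\le k\le n-1$, an \emph{evaluation at $k$} returns
\[
T(k)=\bigl(X_{(k+1)},H_1(k),\dots,H_p(k)\bigr),\qquad
H_l(k)=\frac1k\sum_{i=1}^k\log^l\bigl(X_{(i)}/X_{(k+1)}\bigr).
\]
Thus $H_1(k)=\hg(k)$. For $p\ge2$, $T(k)$ also determines the moment estimator of
\citet{DEH} and every bias correction built from these log-moments.

\begin{definition}[Rules with a budget]
A \emph{rule with budget $M$} makes at most $M$ evaluations and returns an estimate
$\tg\ge0$. Each index evaluated, the decision to stop, and $\tg$ are measurable functions
of the earlier answers and of auxiliary randomness independent of the sample. A
\emph{grid rule with budget $M$} only evaluates indices from a deterministic set $\grid$
with $|\grid|\le M$. Rules may depend on $n$.
\end{definition}

EAV is a grid rule. We measure errors with the metric $d(x,y)=1\wedge|\log(x/y)|$ on
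$[0,\infty)$, where $d(0,0)=0$ and $d(0,y)=1$ for $y>0$. Small values of $d$ are
equivalent to relative errors. With $Q(t)=F^{\leftarrow}(1-1/t)$, let
\[
\Delta_F(t)=\sup_{y\ge x>t\vee1}
\frac{\bigl|\gamma^{-1}\log\{Q(y)/Q(x)\}-\log(y/x)\bigr|}{1+\log(y/x)},
\qquad B(k)=\Delta_F\Bigl(\frac n{4k}\Bigr).
\]
The bias term $B(k)\in[0,\infty]$ is non-decreasing in $k$. By Potter's bounds
\citep[Theorem~1.5.6]{BGT}, $\Delta_F(t)\to0$ as $t\to\infty$ for every $F\in\FF$. Our
benchmark is the oracle bound $E_n(F)=E_n(F,1)$, where
\begin{equation}\label{eq:oracle}
E_n(F,\lambda)=\min_{1\le k\le n-1}\bigl\{\sqrt{\lambda/k}+B(k)\bigr\}.
\end{equation}
Unlike the oracle of \citet{LST}, it does not depend on a grid, so it can be used to
compare grids. We say that a rule has \emph{price at most $P>0$ at level $\delta$} if
\[
\PP_F\bigl\{d(\tg,\gamma)>P\,E_n(F)\bigr\}\le\delta\qquad\text{for all }F\in\FF .
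\]

\subsection{Statistical guarantees on a fixed grid}

The material in this subsection is standard. The first lemma is a variant of Theorem~2 of
\citet{LST}.

\begin{lemma}[Bias-variance bound]\label{lem:hill}
Let $F\in\FF$, $1\le k\le n-1$ and $x>0$. With probability at least $1-3e^{-x}$,
\[
d(\hg(k),\gamma)\le4\sqrt{x/k}+5B(k).
\]
\end{lemma}

\begin{proof}
Put $q=\sqrt{x/k}$. As $d\le1$, we may assume $4q+5B(k)<1$. Write $X_{(i)}=Q(1/U_i)$ with
ordered uniform variables $U_1<\dots<U_n$. By R\'enyi's representation,
$Z=k^{-1}\sum_{i\le k}\log(U_{k+1}/U_i)$ is Gamma with shape and rate $k$. Hence
$|Z-1|\le\sqrt2q+q^2\le2q$ with probability at least $1-2e^{-x}$
\citep[Section~2.4]{BLM}. By the binomial Chernoff bound, $U_{k+1}<4k/n$ with probability
at least $1-e^{-k}\ge1-e^{-x}$. On both events,
$|\hg(k)/\gamma-Z|\le B(k)(1+Z)$, so that $|\hg(k)/\gamma-1|\le2q+\frac52B(k)<\frac12$.
Conclude with $|\log(1+z)|\le2|z|$ for $|z|\le\frac12$.
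\end{proof}

For $\lambda>0$ let $V(k)=8\sqrt{\lambda/k}$. Given a set $\grid$ of evaluated indices, we
use the following version of the rule of \citet{Lepski}:
\begin{equation}\label{eq:lepski}
\hat k=\max\bigl\{k\in\grid:\ d(\hg(k),\hg(j))\le2V(j)
\text{ for all }j\in\grid,\ j\le k\bigr\}.
\end{equation}
The next lemma is deterministic, so $\grid$ may depend on the data.

\begin{lemma}[Selection]\label{lem:select}
Let $k\in\grid$ and $D\ge0$ be such that $d(\hg(j),\gamma)\le V(j)/2+D$ for all
$j\in\grid$ with $j\le k$. Then $d(\hg(\hat k),\gamma)\le20\sqrt{\lambda/k}+6D$.
\end{lemma}

\begin{proof}
Let $j$ be the smallest element of $\grid$ such that $j=k$ or $V(j)<2D$. If $i\in\grid$
and $i<j$, then $D\le V(i)/2$, so both $\hg(i)$ and $\hg(j)$ lie within $V(i)$ of
$\gamma$. Hence $\hat k\ge j$ and
$d(\hg(\hat k),\gamma)\le2V(j)+V(j)/2+D$. Finally $V(j)\le V(k)+2D$.
\end{proof}

A union bound in Lemma~\ref{lem:hill}, followed by Lemma~\ref{lem:select} with $D=5B(k)$,
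gives the following.

\begin{proposition}[Oracle inequality on a grid]\label{prop:grid}
Let $F\in\FF$ and let $\grid$ be deterministic. With probability at least
$1-3|\grid|e^{-\lambda}$,
\[
d(\hg(\hat k),\gamma)\le30\min_{k\in\grid}\bigl\{\sqrt{\lambda/k}+B(k)\bigr\}.
\]
\end{proposition}

\subsection{A two-round rule}

Let $\mathcal D$ be the set of powers of two in $[1,n-1]$ and let $\lambda=2\log\log n$.
On the grid $\mathcal D$, Proposition~\ref{prop:grid} gives an error of order
$E_n(F,\lambda)$ with probability tending to one. We now obtain the same guarantee from a
vanishing fraction of $\mathcal D$. As in two-stage group testing \citep{Dorfman}, we
screen first and look closely only where an alarm is raised. A false alarm costs a few
evaluations but no accuracy, so the screening test needs no union bound.

Assume that $n$ is large enough for $x=\log\lambda$ to be at least $1$. Let $\beta=2^q$ be
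the power of two with $\lambda/x\le\beta<2\lambda/x$. Let $\mathcal C$ consist of
$\max\mathcal D$ and the powers of $\beta$ in $\mathcal D$, and put $J=|\mathcal C|$.
\begin{enumerate}
\item Evaluate $\mathcal C$. Flag the gap between consecutive elements $k<k'$ of
$\mathcal C$ if $d(\hg(k),\hg(k'))>18\sqrt{x/k}$.
\item Evaluate the points of $\mathcal D$ in the $s=\lceil J/\sqrt\lambda\,\rceil$
leftmost flagged gaps, or in all flagged gaps if there are fewer. Return
$\tg=\hg(\hat k)$, with $\hat k$ given by \eqref{eq:lepski} on the set of all evaluated
indices.
\end{enumerate}

\begin{theorem}[Guarantees for the two-round rule]\label{thm:two}
The two-round rule has budget $(1+o(1))\log n/\log\log\log n$, and
\[
\sup_{F\in\FF}\PP_F\bigl\{d(\tg,\gamma)>330\,E_n(F,2\log\log n)\bigr\}\to0 .
\]
In particular its price is $O(\sqrt{\log\log n})$ at every fixed level.
\end{theorem}

The proof is in Appendix~\ref{app:two}.

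\section{Lower bounds under regular variation}\label{sec:lower}

\subsection{Hiding a change point between two candidates}

Let $F_0$ be the Pareto distribution with $\gamma=1$, under which $Y=\log X$ is standard
exponential. A \emph{window} is a triple of real numbers $W=(k,K,h)$ with $k\ge1$,
$24k\le K\le n$ and $h>0$. For $\tau\in(0,1)$ we call it \emph{$\tau$-admissible} if
\[
k\ge1/\tau\qquad\text{and}\qquad h\log(K/k)\le\tau .
\]
This forces $h<1$. Put $v=\log\{n/(4k)\}$, and let $G_W$ be the Pareto change point
distribution under which $Y$ has density
\[
e^{-y}\quad(0\le y<v),\qquad(1+h)e^{-y+h(v-y)}\quad(y\ge v).
\]
Its tail index is $\gamma_W=1/(1+h)$, and about $4k$ observations fall beyond the change
point. The Kullback--Leibler divergence satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\bigl(G_W^{\otimes n},F_0^{\otimes n}\bigr)
=4k\Bigl\{\log(1+h)-\frac h{1+h}\Bigr\}\le2kh^2 .
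\end{equation}
The next result provides a distribution whose exact Pareto tail contains of order $K$
observations, but which looks like $G_W$ to any rule that makes no evaluation in $(k,K)$.

\begin{proposition}[Hidden change point]\label{prop:hide}
There is a constant $c_p$, and for every $\varepsilon>0$ there is
$\tau(\varepsilon)\in(0,1)$ depending only on $\varepsilon$ and $p$, with the following
property. For every $n$ and every $\tau(\varepsilon)$-admissible window $W$, there is
$F_W\in\FF$ with tail index $\gamma_W$ such that:
\begin{enumerate}[(a)]
\item its quantile function is $Q(t)=t^{\gamma_W}\exp\int_1^tb(s)s^{-1}\ud s$, where
\[
|b(t)|\le c_p\,\gamma_W\,h\log(K/k)\,\mathbf 1\{t<6n/K\};
\]
\item the laws of $(T(j):j\notin(k,K))$ under $F_W$ and under $G_W$ are within
$\varepsilon$ in total variation.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:hide}. Note that $Kh^2$ is unrestricted. It may be a
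power of $n$, in which case a single evaluation near $K/24$ tells $F_W$ from $F_0$ with
probability tending to one. By (a), $B(\lfloor K/24\rfloor)=0$ under $F_W$, and the same
holds under $F_0$. Since $\lfloor K/24\rfloor\ge K/48$,
\begin{equation}\label{eq:small}
E_n(F_W)\le7/\sqrt K,\qquad E_n(F_0)\le7/\sqrt K .
\end{equation}

We use the construction in two ways. The second adapts the argument by Fano's inequality
of \citet{CK}.

\begin{lemma}[Unvisited windows]\label{lem:windows}
\leavevmode
\begin{enumerate}[(a)]
\item Let $W$ be $\tau(\varepsilon)$-admissible. Suppose that a rule satisfies
$\PP_F\{d(\tg,\gamma)>h/4\}\le\delta$ for both $F=F_0$ and $F=F_W$. Then under $F_0$ it
evaluates an index in $(k,K)$ with probability at least
$1-2\delta-\varepsilon-h\sqrt k$.
\item Let $W_i=(k_i,K_i,h_i)$, $1\le i\le N$, be $\tau(1/8)$-admissible, with $N\ge16$,
disjoint intervals $(k_i,K_i)$ and $k_ih_i^2=(\log N)/8$. If the grid of a grid rule meets
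none of these intervals, then for some $i$,
\[
\PP_{F_{W_i}}\bigl\{d(\tg,\gamma_{W_i})>h_i/4\bigr\}\ge3/8 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal A$ be the event that no index in $(k,K)$ is evaluated and that
$d(\tg,1)\le h/4$. It is determined by the auxiliary randomness and by
$(T(j):j\notin(k,K))$, since one can run the rule until it stops or first asks for an
index in $(k,K)$. As $d(1,\gamma_W)=\log(1+h)>h/2$, we have
$\PP_{F_W}(\mathcal A)\le\delta$. Proposition~\ref{prop:hide}(b), \eqref{eq:kl} and
Pinsker's inequality give $\PP_{F_0}(\mathcal A)\le\delta+\varepsilon+h\sqrt k$. Adding
$\PP_{F_0}\{d(\tg,1)>h/4\}\le\delta$ proves the claim.

(b) Order the windows from left to right. For $j>i$ we have $k_j\ge24k_i$, so
$h_j\le h_i/4$ and
$d(\gamma_{W_i},\gamma_{W_j})\ge h_i\log2-h_j>(h_i+h_j)/4$.
The events $\mathcal S_i=\{d(\tg,\gamma_{W_i})\le h_i/4\}$ are therefore disjoint. By
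Fano's inequality and \eqref{eq:kl},
\[
\frac1N\sum_{i=1}^N\PP_{G_{W_i}}(\mathcal S_i)
\le\frac{\max_i\mathrm{KL}(G_{W_i}^{\otimes n},F_0^{\otimes n})+\log2}{\log N}
\le\frac14+\frac14 .
\]
By Proposition~\ref{prop:hide}(b), replacing $G_{W_i}$ by $F_{W_i}$ changes each
probability by at most $1/8$.
\end{proof}

\subsection{The price of a small budget}

We can now state the main result of this section.

\begin{theorem}[Price of a fixed grid]\label{thm:grid}
Let $0<\delta\le1/4$.
\begin{enumerate}[(a)]
\item For all $n\ge2$ and $M\ge1$, some grid rule with budget $M$ has price at most
$30\{n^{1/(M+1)}\log(3M/\delta)\}^{1/2}$ at level $\delta$.
\item There is an absolute constant $c>0$ such that, for $n\ge n_0(p)$ and
$1\le M\le(\log n)/10$, a grid rule with budget $M$ can have price at most $P$ at level
$\delta$ only if
\[
P\ge c\,\bigl\{(n/\log^3n)^{1/(M+1)}\log(M+1)\bigr\}^{1/2}.
\]
\end{enumerate}
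\end{theorem}

For fixed $\delta$, the two bounds have the same order as soon as $M\ge\log\log n$. For
smaller $M$ they differ by a factor of order $(\log n)^{3/(2M+2)}$.

\begin{proof}
(a) Put $\beta=n^{1/(M+1)}$. Apply Proposition~\ref{prop:grid} with
$\lambda=\log(3M/\delta)$ and $\grid=\{\lceil\beta^m\rceil\wedge(n-1):1\le m\le M\}$. Let
$k^*$ attain $E_n(F)$. If $k^*<\beta$, the error is at most $1\le\sqrt\beta E_n(F)$.
Otherwise $\grid$ contains some $k\in[k^*/\beta,k^*]$, and
$\sqrt{\lambda/k}+B(k)\le\sqrt{\lambda\beta}\,E_n(F)$.

(b) Adding cut points if necessary, divide $[\log^3n,n]$ into $M+1$ open intervals
$(k_i,K_i)$ that contain no grid point. The lengths $\ell_i=\log(K_i/k_i)$ have average
$\ell=\log(n/\log^3n)/(M+1)$, and $\ell\ge5$ for large $n$. If $\ell_i\ge\ell-1$ and
$k_ih^2\le\log\log n$, then $K_i\ge24k_i$ and $h\ell_i\le(\log\log n/\log n)^{1/2}$. All
the windows used below are thus $\tau(1/8)$-admissible for $n\ge n_0(p)$.

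Take the longest interval $(k,K)$, with $h=1/(8\sqrt k)$. If $7P/\sqrt K\le h/4$, then by
\eqref{eq:small} and Lemma~\ref{lem:windows}(a) the rule visits it with probability at
least $1/4$, which is impossible. Hence
\[
P^2\ge224^{-2}\exp\bigl(\max\nolimits_i\ell_i\bigr).
\]
This proves the claim if $M+1<256$, or if $\max_i\ell_i\ge\ell+\sigma$ with
$\sigma=\log\log(M+1)$.

In the remaining case, let $N$ be the number of intervals with $\ell_i\ge\ell-1$. Then
\[
(M+1)\ell\le N(\ell+\sigma)+(M+1-N)(\ell-1),
\]
so that $N\ge(M+1)/(1+\sigma)\ge\sqrt{M+1}\ge16$. Apply Lemma~\ref{lem:windows}(b) to
these $N$ intervals. Since $3/8>\delta$, \eqref{eq:small} shows that
$7P/\sqrt{K_i}>h_i/4$ for one of them. Therefore
\[
P^2\ge\frac{K_i}{k_i}\,\frac{\log N}{8\cdot28^2}
\ge\frac{e^{\ell-1}\log(M+1)}{16\cdot28^2}.\qedhere
\]
\end{proof}

\begin{theorem}[Price of a sequential search]\label{thm:seq}
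Let $0<\delta<1/3$, $n\ge n_0(\delta,p)$ and $P\ge1$. If a rule with budget $M$ has price
at most $P$ at level $\delta$, then
\[
M\ge(1-3\delta)\Bigl\lfloor\frac{\log(n/\log^3n)}{2\log(56P/\delta)}\Bigr\rfloor .
\]
\end{theorem}

\begin{proof}
Let $N$ be the integer part in the display. Place $N$ disjoint intervals $(k_i,K_i)$ with
$K_i/k_i=(56P/\delta)^2$ in $[\log^3n,n]$, and put $h_i=\delta/(2\sqrt{k_i})$. These
windows are $\tau(\delta/2)$-admissible for large $n$, and $7P/\sqrt{K_i}=h_i/4$. By
\eqref{eq:small} and Lemma~\ref{lem:windows}(a), each is visited under $F_0$ with
probability at least $1-3\delta$. Sum over $i$.
\end{proof}

\begin{remark}[Bisection and the logarithmic grid]
By Theorem~\ref{thm:seq}, any rule with $O(\log\log n)$ evaluations, such as bisection
over $\mathcal D$, pays a price of at least $\exp(c'\log n/\log\log n)$ for some $c'>0$.
Suppose instead that a price $O(\sqrt{\log\log n})$ is required at every fixed level. By
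Theorem~\ref{thm:grid}, a fixed grid must then have size of order $\log n$. By
Theorems~\ref{thm:two} and~\ref{thm:seq}, the smallest sequential budget is
$(1+o(1))\log n/\log\log\log n$.
\end{remark}

\section{Exact results under second order conditions}\label{sec:second}

We now compare rules with the minimax rate rather than with the oracle. We use a
normalized form of the von Mises condition of \citet{BT} and \citet{LST}. A constant
$C>0$ is fixed throughout, and we write $r=|\rho|$.

\begin{condition}[Von Mises condition]\label{cond:vm}
For some $A_0,\gamma>0$ and all $t>1$,
\[
Q(t)=A_0\,t^\gamma\exp\int_1^t\frac{b(s)}s\ud s,\qquad|b(t)|\le C\gamma\,t^{-r}.
\]
\end{condition}

Let $\VV(r)$ be the class of distributions that satisfy Condition~\ref{cond:vm}. It
contains $F_0$. The definition of $B$ and Proposition~\ref{prop:hide}(a) give
\begin{align}
F\in\VV(r)&\quad\Longrightarrow\quad B(k)\le C(4k/n)^r,\label{eq:bias}\\
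c_p\,h\log(K/k)\le C\{K/(6n)\}^r&\quad\Longrightarrow\quad F_W\in\VV(r).\label{eq:member}
\end{align}

\subsection{Attainable rates with a fixed budget}

A sequence of rules \emph{attains the exponent $\theta$ at $r$} if, for every
$\theta'<\theta$,
\[
\sup_{F\in\VV(r)}\PP_F\bigl\{d(\tg,\gamma)>n^{-\theta'}\bigr\}\to0 .
\]
Exponents $\theta\le0$ are attained trivially.

\begin{theorem}[Characterization of attainable rates]\label{thm:rates}
Fix $M\ge1$ and a non-empty set $\mathcal R\subset(0,\infty)$. For $r\in\mathcal R$ let
$0<\theta(r)\le r/(1+2r)$, and put
\[
I(r)=\bigl[\,2\theta(r),\ 1-\theta(r)/r\,\bigr].
\]
Some sequence of rules with budget $M$ attains $\theta(r)$ at every $r\in\mathcal R$ if
and only if there are $z_1,\dots,z_M\in(0,1)$ such that each $I(r)$ contains some $z_m$.
In that case the rule \eqref{eq:lepski} with $\grid=\{\lceil n^{z_m}\rceil:m\le M\}$ and
$\lambda=\log n$ does so.
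\end{theorem}

\begin{proof}
If $z_m\in I(r)$, Proposition~\ref{prop:grid} and \eqref{eq:bias} bound the error by
$30(\sqrt{\log n}+8^rC)n^{-\theta(r)}$, with probability at least $1-3M/n$. This proves
sufficiency.

Now suppose that no $M$ points meet all the intervals. By compactness of $[0,1]^M$, the
same holds for a finite subfamily. In that subfamily, repeatedly pick the interval with
the smallest right end point and discard all intervals containing this point. The picked
intervals are disjoint, and their right end points meet the whole subfamily. We thus find
$M+1$ disjoint intervals $I(r_0),\dots,I(r_M)$.

Choose $0<\theta_i'<\theta_i''<\theta(r_i)$ such that the slightly larger intervals
$[2\theta_i',1-\theta_i'/r_i]$ are still disjoint, and set
\[
k_i=n^{2\theta_i'},\qquad K_i=n^{1-\theta_i'/r_i},\qquad h_i=4n^{-\theta_i''}.
\]
Then $K_i/k_i\to\infty$, $h_i\sqrt{k_i}\to0$ and
$h_i\log(K_i/k_i)=o\{(K_i/n)^{r_i}\}$. For any $\varepsilon>0$ and large $n$, these
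windows are $\tau(\varepsilon)$-admissible, and $F_{W_i}\in\VV(r_i)$ by
\eqref{eq:member}. If a sequence of rules attains every $\theta(r_i)$, then by
Lemma~\ref{lem:windows}(a) it visits each of the $M+1$ disjoint windows with probability
tending to one under $F_0$. This is impossible with budget $M$.
\end{proof}

So for a fixed budget, sequential search and bias correction bring no gain in the
exponent. We can also solve the resulting design problem exactly.

\begin{corollary}[Exact loss and an optimal grid]\label{cor:aM}
Let $a_0=1$ and $a_{m+1}=a_m+1/a_m$, and fix $M\ge1$. Some sequence of rules with budget
$M$ attains the exponent $r/(1+2r)-\kappa$ at every $r>0$ if and only if
\[
\kappa\ge\kappa_M:=\frac1{2a_M^2}.
\]
The value $\kappa_M$ is achieved by the grid $\lceil n^{z_m}\rceil$ with
$z_m=a_m/a_M-1/a_M^2$, $1\le m\le M$.
\end{corollary}

\begin{proof}
By monotonicity it suffices to treat $0<\kappa\le\kappa_M$. Put $a=(2\kappa)^{-1/2}$ and
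$x=2r/(1+2r)$. The required exponent is positive exactly when $x\in(2\kappa,1)$. Using
$1/r=2(1-x)/x$, we find
\[
I(r)=\bigl[\,x-2\kappa,\ x-2\kappa+2\kappa/x\,\bigr].
\]
The affine map $z\mapsto a(z+2\kappa)$ turns this family into
\[
[\,y,\ y+1/y\,],\qquad 1/a<y<a .
\]

Suppose $a=a_M$. If $y\le2$, the interval contains $a_1=2$, because $y+1/y\ge2$. If
$a_m<y\le a_{m+1}$ with $1\le m<M$, it contains $a_{m+1}$, because $y+1/y$ is increasing
on $[1,\infty)$. So $a_1,\dots,a_M$ meet every interval, and their preimages are the
$z_m$.

Suppose $a>a_M$. Let $y_0=1$ and $y_{m+1}=y_m+1/y_m+\varepsilon$. For small
$\varepsilon>0$ we have $y_M<a$, and $y_0,\dots,y_M$ give $M+1$ disjoint intervals. In
both cases Theorem~\ref{thm:rates} concludes.
\end{proof}

\begin{remark}[Comparison with the geometric grid]
The first optimal grids are as follows.
\[
\begin{array}{c|l|c}
M&\text{values of }k&\text{loss}\\\hline
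1&n^{3/4}&n^{1/8}\\
2&n^{16/25},\ n^{21/25}&n^{2/25}\\
3&n^{480/841},\ n^{625/841},\ n^{741/841}&n^{50/841}
\end{array}
\]
From $a_{m+1}^2=a_m^2+2+a_m^{-2}$ we get $a_M^2=2M+O(\log M)$. Hence $\kappa_M\sim1/(4M)$,
and the optimal exponents $z_m$ are close to $\sqrt{m/M}$ for large $M$.

The geometric grid $z_m=m/(M+1)$ gives the best exponent against the oracle
(Theorem~\ref{thm:grid}), but not here. The proof of Theorem~\ref{thm:rates}, applied to a
single window, shows that a rule on this grid needs some $z_m$ in every $I(r)$. Letting
$r\to\infty$ gives $\kappa\ge1/(2M+2)$, which is asymptotically twice $\kappa_M$.
\end{remark}

\subsection{The budget needed for the optimal adaptive rate}

Let $\psi_n(r)=(\log\log n/n)^{r/(1+2r)}$ be the rate of \citet{CK} and \citet{BT}. We
call a sequence of rules \emph{rate-adaptive} if, for every compact $R\subset(0,\infty)$
and every $\delta>0$, there is $A\ge1$ such that
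\begin{equation}\label{eq:adaptive}
\limsup_{n\to\infty}\ \sup_{r\in R}\ \sup_{F\in\VV(r)}
\PP_F\bigl\{d(\tg,\gamma)>A\psi_n(r)\bigr\}<\delta .
\end{equation}

\begin{theorem}[Minimal budgets for rate adaptation]\label{thm:optimal}
\leavevmode
\begin{enumerate}[(a)]
\item The budgets $M_n$ of any rate-adaptive sequence of rules satisfy
\[
\liminf_{n\to\infty}\ M_n\,\frac{\log\log\log n}{\log n}\ge1 .
\]
The two-round rule is rate-adaptive and achieves equality.
\item The budgets of any rate-adaptive sequence of grid rules satisfy
$\liminf_nM_n/\log n>0$. The rule \eqref{eq:lepski} with $\grid=\mathcal D$ and
$\lambda=2\log\log n$ is rate-adaptive, with $M_n=O(\log n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:optimal}.

\section{Discussion}

For uniform guarantees at the optimal adaptive rate, the logarithmic grid size proposed by
\citet{LST} is of the smallest possible order among fixed grids. Sequential search saves
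a factor $\log\log\log n$ and no more. That saving, like our constants, is of theoretical
interest only. A budget of $M$ points, with $M$ fixed, costs a power of $n$, and the best
placement of the points depends on whether the benchmark is the oracle or the minimax
rate.

Three limitations should be kept in mind. The least favourable distributions depend on
$n$, as is usual in minimax theory, so we claim nothing about a single fixed $F$. The
budget measures information rather than running time, since the whole Hill plot can be
computed after one sort. Finally, the construction uses the fact that an evaluation
reveals finitely many log-moments. It does not cover generalized Pareto likelihood fits or
general kernel estimators, and we do not know whether the same budgets are needed there.

\appendix
\section{Appendix (Proofs)}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

We have $J=\log n/\log\beta+O(1)$ and $\log\beta\sim\log\log\log n$. Each gap contains
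fewer than $q=O(\log\lambda)$ points of $\mathcal D$. The budget is therefore at most
$J+qs=(1+o(1))J$.

Let $E=E_n(F,\lambda)$. We may assume $E<1$. A minimizer $k^*$ in \eqref{eq:oracle}
satisfies $k^*\ge\lambda/E^2\ge1$ and $B(k^*)\le E$. So the largest power of two
$k^\circ\le\lambda/E^2$ belongs to $\mathcal D$, and
\begin{equation}\label{eq:kcirc}
B(k^\circ)\le E\le\sqrt{\lambda/k^\circ}\le\sqrt2\,E .
\end{equation}
By Lemma~\ref{lem:hill}, outside an event of probability at most
$3|\mathcal D|/\log^2n$,
\begin{equation}\label{eq:all}
d(\hg(j),\gamma)\le V(j)/2+5E\qquad\text{for all }j\in\mathcal D,\ j\le k^\circ .
\end{equation}
If \eqref{eq:all} holds and $k^\circ$ is evaluated, Lemma~\ref{lem:select} bounds the
error by $(20\sqrt2+30)E$. This settles the case $k^\circ\in\mathcal C$.

Otherwise let $k<k^\circ<k'$ be the neighbours of $k^\circ$ in $\mathcal C$. They are
deterministic, and $k'\le\beta k$. Every gap to the left of $k$ has the form
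$(j,\beta j)$ with $\beta j\le k^\circ$. For such a gap, \eqref{eq:kcirc} gives
\[
B(j)\le B(\beta j)\le\sqrt{\lambda/(\beta j)}\le\sqrt{x/j}.
\]
By Lemma~\ref{lem:hill}, both $\hg(j)$ and $\hg(\beta j)$ are within $9\sqrt{x/j}$ of
$\gamma$ with probability at least $1-6e^{-x}$. The gap is thus flagged with probability
at most $6/\lambda$. By Markov's inequality, fewer than $s$ of these gaps are flagged,
outside an event of probability at most $6/\sqrt\lambda$. Moreover,
\[
\sqrt{x/k}\le\sqrt{2\lambda/(\beta k)}\le\sqrt{2\lambda/k^\circ}\le2E ,
\]
so $d(\hg(k),\gamma)\le13E$ outside an event of probability at most $3/\lambda$.

Work outside these three events, whose total probability tends to zero uniformly in $F$.
If $(k,k')$ is flagged, it is among the $s$ leftmost flagged gaps. Then $k^\circ$ is
evaluated and we are done. If it is not flagged, no index inside it is evaluated, and
\[
d(\hg(k'),\gamma)\le18\sqrt{x/k}+13E\le49E .
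\]
In view of \eqref{eq:all}, Lemma~\ref{lem:select} applies at $k'$ with $D=49E$. The error
is at most $(20\sqrt2+294)E\le330E$. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

Moment matching is a familiar tool for lower bounds; see for example \citet{LNS}. Here it
is combined with the following central limit theorem of Prokhorov, in the multivariate
form stated by \citet[Theorem~2.2]{BC}.

\begin{quote}
Consider independent, identically distributed, square integrable vectors in $\mathbb R^p$
with invertible covariance matrix. If the law of some partial sum has an absolutely
continuous component, then the standardized partial sums converge to the standard Gaussian
law in total variation.
\end{quote}
The splitting of a smooth component in Step~4 is also a standard device, used in the same
reference.

\paragraph{Step 1: construction.}
Put $u=\log(2n/K)>0$ and $w=v-u=\log\{K/(8k)\}$. Then $1<w\le\log(K/k)$ and $hw\le1$. For
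$z\ge1$ let
\[
\varphi(z)=(1+h)e^{h(w-z)}-1 .
\]
On $[1,w]$ we have $0\le\varphi\le e^{hw}-1\le2hw$. On $[0,1)$, let $\varphi$ be the
polynomial of degree at most $p$ for which
\begin{equation}\label{eq:match}
\int_0^wz^l\varphi(z)e^{-z}\ud z=0,\qquad l=0,\dots,p .
\end{equation}
This is a linear system for the coefficients. Its matrix is the Gram matrix of
$1,z,\dots,z^p$ in $L^2([0,1],e^{-z}\mathrm dz)$, which is invertible and depends only on
$p$. Its right-hand sides are bounded by $2hw\,l!$. Hence, for some $C_p\ge2$,
\[
\sup_{[0,w]}|\varphi|\le\eta:=C_p\,h\log(K/k).
\]
We require $\tau\le1/(2C_p)$, so that $\eta\le1/2$. Let $F_W$ be the law of $X=e^Y$, where
$Y$ has density
\[
f(y)=e^{-y}\quad(0\le y<u),\qquad f(y)=e^{-y}\{1+\varphi(y-u)\}\quad(y\ge u).
\]
The function $f$ is positive and agrees outside $[u,v)$ with the density of $Y$ under
$G_W$. By \eqref{eq:match} the two have the same integral over $[u,v)$. So $f$ is a
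probability density.

\paragraph{Step 2: proof of (a).}
Let $S(y)=\int_y^\infty f$. Differentiating $S(\log Q(t))=1/t$ gives the representation in
(a), with
\[
b(t)=(S/f)(\log Q(t))-\gamma_W .
\]
For $y\ge u+1$ we have $S(y)=e^{-y+h(v-y)}$ and $S(y)/f(y)=\gamma_W$. Thus $F_W\in\FF$
with tail index $\gamma_W$. Since $S(u+1)\ge e^{-u-1}>K/(6n)$, we get $b(t)=0$ for
$t\ge6n/K$. For $y<u+1$, both $e^yf(y)$ and $e^yS(y)$ lie in $[1-\eta,1+\eta]$; for the
latter we use $S(v)=e^{-v}$. Hence $|b|\le4\eta+h\le10\gamma_W\eta$, and (a) holds with
$c_p=10C_p$.

\paragraph{Step 3: what is seen outside the window.}
Let $\mathcal O$ record which of the $Y_i=\log X_i$ fall in $[u,v)$, together with the
values of all the others. It has the same law under $F_W$ and $G_W$. Let $N_*$ be the
number of observations in $[u,v)$. It is binomial with mean $K/2-4k\ge8k$. Put
\[
m(z)=(z,\dots,z^p),\qquad\Sigma=\sum_{i:\,Y_i\in[u,v)}m(Y_i-u).
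\]
Let $\mathcal G$ be the event that more than $k$ observations lie in $[v,\infty)$ and at
most $K$ lie in $[u,\infty)$. It is determined by $\mathcal O$. The two counts are
binomial with means $4k$ and $K/2$, so Chebyshev's inequality gives
$\PP(\mathcal G^c)\le4/(9k)+2/K\le\tau$.

On $\mathcal G$, the vector $(T(j):j\notin(k,K))$ is a function of $(\mathcal O,\Sigma)$.
Indeed, for $j\le k$ the $j+1$ largest observations lie in $[v,\infty)$. For $j\ge K$, the
threshold $Y_{(j+1)}$ lies below $u$ and is determined by $\mathcal O$, and all
observations in $[u,v)$ are among the $j$ largest. They contribute
$\sum(Y_i-Y_{(j+1)})^l$ to $jH_l(j)$. By the binomial formula this is a function of $N_*$,
$\Sigma$ and $Y_{(j+1)}$.

The distance in (b) is therefore at most $\tau$ plus the expected total variation distance
between the two conditional laws of $\Sigma$ given $\mathcal O$.

\paragraph{Step 4: the conditional laws of $\Sigma$ are close.}
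Let $\nu_0$ and $\mu$ be the standard exponential law conditioned on $[0,w)$ and on
$[0,1)$, respectively, and let $\nu_1=(1+\varphi)\nu_0$. Given $\mathcal O$, the vector
$\Sigma$ is a sum of $N_*$ independent copies of $m(Z)$. Here $Z\sim\nu_0$ under $G_W$ and
$Z\sim\nu_1$ under $F_W$. For $i=0,1$ write
\[
\nu_i=\tfrac14\mu+\bigl\{(1-\eta)\nu_0-\tfrac14\mu\bigr\}+\eta\,\pi_i,
\qquad\pi_0=\nu_0,\quad\pi_1=(1+\varphi/\eta)\nu_0 .
\]
The middle measure is non-negative, because $\nu_0\ge(1-e^{-1})\mu$ and $\eta\le1/2$. By
\eqref{eq:match}, $\pi_1$ is a probability measure, and $m(Z)$ has the same mean under
$\pi_0$ and $\pi_1$. Since $\pi_1\le2\nu_0$ and $w>1$, the second moments of $m(Z)$ under
both laws are bounded in terms of $p$ only.

Couple the two sums by using the same mixture component for each summand, and the same
value whenever one of the first two components is used. The sums then read
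\[
\Xi+\Xi'+D_0\qquad\text{and}\qquad\Xi+\Xi'+D_1 .
\]
Here $\Xi$ collects the $N'$ draws from $\mu$, where $N'$ is binomial with parameters
$(N_*,1/4)$, and $D_i$ collects the draws from $\pi_i$. Given the component labels, $\Xi$
is independent of $(\Xi',D_0,D_1)$, and $D_1-D_0$ is a sum of independent centred vectors.
Hence
\[
\mathbb E\bigl(|D_1-D_0|^2\mid\mathcal O\bigr)\le C_p'\,\eta N_* .
\]

A sum of $p$ independent copies of $m(Z)$ with $Z\sim\mu$ has a density. Indeed, the
Jacobian of $(z_1,\dots,z_p)\mapsto\sum_im(z_i)$ is $p!$ times a Vandermonde determinant,
which is non-zero almost everywhere. In particular the covariance matrix of $m(Z)$ is
invertible. By Prokhorov's theorem, the total variation distance $t_j$ between a sum of $j$
such copies and the Gaussian law with the same mean and covariance tends to zero. The
sequence $(t_j)$ depends only on $p$. Comparing with two Gaussian laws of equal
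covariance, we see that a shift by $z\in\mathbb R^p$ changes the law of such a sum by at
most $2t_j+C_p''|z|/\sqrt j$.

Apply this to $\Xi$, conditionally on the labels and on $(\Xi',D_0,D_1)$, and then average.
For $N_*\ge1$, the distance between the two conditional laws of $\Sigma$ is at most
\[
\PP(N'<N_*/8\mid N_*)+2\sup_{j\ge N_*/8}t_j+C_p''\sqrt{8C_p'\eta}\,.
\]
We have $\eta\le C_p\tau$, and $N_*$ is binomial with mean at least $8/\tau$. So the
expected distance tends to zero as $\tau\to0$, uniformly over $n$ and over
$\tau$-admissible windows. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

\paragraph{Upper bounds.}
Let $\lambda=2\log\log n$, and let $k$ be the largest power of two not exceeding
$n(\lambda/n)^{1/(1+2r)}$. By \eqref{eq:bias}, $\sqrt{\lambda/k}+B(k)=O(\psi_n(r))$,
uniformly over $F\in\VV(r)$ and over $r$ in a compact set. Now apply
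Theorem~\ref{thm:two} and Proposition~\ref{prop:grid}.

\paragraph{A common family of windows.}
Write $L=\log\log n$. Fix $\zeta\in(0,1/4]$ and put $R=[\zeta/4,1/\zeta]$. Let $\beta$ and
$g$ be numbers, possibly depending on $n$, with $24\le\beta\le L^2$ and $1/L\le g\le L$.
For $1\le i\le N_0=\lfloor(1-2\zeta)\log n/\log\beta\rfloor$, set
\[
k_i=n^\zeta\beta^{i-1},\qquad K_i=\beta k_i,\qquad h_i=\sqrt{g/k_i}\,.
\]
These windows are disjoint. For any fixed $\tau$, they are all $\tau$-admissible for large
$n$. Define $r_i$ by
\[
c_p\,h_i\log\beta=C\{K_i/(6n)\}^{r_i}.
\]
With $y_i=\log K_i/\log n\in[\zeta,1-\zeta]$, we have $r_i=y_i/\{2(1-y_i)\}+o(1)$
uniformly in $i$. So for large $n$ every $r_i$ lies in $R$, and $F_{W_i}\in\VV(r_i)$ by
\eqref{eq:member}. Using $h_i^2=g\beta/K_i$ and $\psi_n(r)^{2+1/r}=L/n$, we obtain
\begin{equation}\label{eq:ratio}
\Bigl(\frac{h_i}{\psi_n(r_i)}\Bigr)^{2+1/r_i}
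=\frac{g\beta}{6L}\Bigl(\frac C{c_p\log\beta}\Bigr)^{1/r_i}
\ge\frac{c'g\beta}{L(\log\beta)^{4/\zeta}},
\end{equation}
where $c'>0$ depends only on $\zeta$, $C$ and $p$.

\paragraph{Lower bound in (a).}
Fix $\delta\in(0,1/3)$ and let $A$ be given by \eqref{eq:adaptive}. Choose
$\beta=L^{1+\zeta}$ and $g=L^{-\zeta/2}$. The right-hand side of \eqref{eq:ratio} tends to
infinity, so $A\psi_n(r_i)\le h_i/4$ for all $i$ and large $n$. Both $F_0$ and $F_{W_i}$
belong to $\VV(r_i)$, so Lemma~\ref{lem:windows}(a) applies to every window with
$\varepsilon=\delta$. Summing over the windows gives
\[
M_n\ge(1-3\delta-\sqrt g)\,N_0
=\Bigl\{\frac{(1-3\delta)(1-2\zeta)}{1+\zeta}+o(1)\Bigr\}\frac{\log n}{\log\log\log n}.
\]
Let $\delta$ and $\zeta$ tend to zero.

\paragraph{Lower bound in (b).}
Take $\zeta=\delta=1/4$ and let $A$ be given by \eqref{eq:adaptive}. Note that
$2+1/r_i\le18$. Choose a constant $\beta\ge24$ so large that
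\[
\frac{c'\beta}{16(\log\beta)^{16}}\ge(4A)^{18}.
\]
Suppose that $M_n\le N_0/2$ for infinitely many $n$. For those $n$, the number $N$ of
intervals $(k_i,K_i)$ without a grid point lies between $N_0/2$ and $N_0$, so that
$\log N\sim L$. Take $g=(\log N)/8$, which lies in $[L/16,L]$ for large $n$. Then
\eqref{eq:ratio} gives $A\psi_n(r_i)\le h_i/4$ for all $i$. By
Lemma~\ref{lem:windows}(b), for some $i$ the error under $F_{W_i}\in\VV(r_i)$ exceeds
$A\psi_n(r_i)$ with probability at least $3/8$. This contradicts \eqref{eq:adaptive}.
Hence $\liminf_nM_n/\log n\ge1/(4\log\beta)$. \qed

\end{document}
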